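\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSW}{\mathit{MSW}}
\newcommand{\mm}{\mathit{mm}}
\newcommand{\val}{\mathit{val}}
\newcommand{\coco}{\mathit{coco}}
\newcommand{\mpce}{\mathit{mpce}}

\title{Cooperative Values: A Classification for Two-Player Games\\ by Beliefs about Bargaining Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coco value of Kalai and Kalai and the M-PCE value of Rong and Halpern are two rules for dividing the gains from cooperation in a finite 2-player game with side payments. Both maximize social welfare, are invariant under shifts and under replicated strategies, are monotone in a player's own actions and in her own payoffs, and are additive across independent games. We determine all rules with these six properties. They are exactly the expected payoffs of the following procedure: nature picks a proposer, each player gets a private signal about who was picked, both commit to threats, and the proposer makes a final offer. One common prior serves for all games, and the rule determines the joint distribution of the proposer and the players' entire hierarchies of beliefs. Thus a type space is derived from axioms that mention only games of complete information. With a fair draw of the proposer, the coco value is the case of no information and the M-PCE value is the case of full information. Among the rules in our class that treat the players alike, each of the two is identified by its value on one $1\times2$ game. We also classify the rules that satisfy all the axioms except possibly additivity. Finally, for games with lotteries and free disposal but no side payments, we classify the undominated rules that satisfy the axioms with weak efficiency and superadditivity in place of welfare maximization and additivity.
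\end{abstract}

\section{Introduction}

Two players who can make binding agreements and side payments should play so as to maximize their total payoff. It is much less clear how they should divide it. Consider the game $G_0$ in Table~\ref{tab}, taken from Rong and Halpern (2014), in which player 1 has a single action.

\begin{table}[htb]
\centering
\begin{tabular}{c|cc}
 & Left & Right\\ \hline
Top & $(3,2)$ & $(1,0)$
\end{tabular}
\caption{The game $G_0$}\label{tab}
\end{table}

The \emph{coco value} (Kalai and Kalai 2013) divides the total as $(3,2)$. Player 2's threat to play Right hurts both players equally, so it earns him nothing. The \emph{M-PCE value}, which is the payoff in Rong and Halpern's max-perfect cooperative equilibrium when side payments are allowed, gives him credit for the threat and divides the total as $(2,3)$.

The two rules come from unrelated definitions. Yet Rong and Halpern found that they have similar formulas, and that the M-PCE value satisfies four of the five axioms that characterize the coco value. They suggested that the similarity might lead to a better understanding of cooperation. Each rule is singled out by a dominance axiom that says directly when one player is the stronger, which is the very point on which the rules disagree. This raises two questions. What accounts for the similarity? And which rules are possible if we impose no dominance axiom?

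We answer both. We keep the four shared axioms and add two more properties of both rules: a player does not lose when her own payoffs go up, and it makes no difference whether two independent games are settled together or separately. We call a rule with these six properties a \emph{cooperative value}.

Here is one way to produce cooperative values. Nature chooses one player to be the \emph{proposer}, and sends each player a private signal, which may be correlated with the choice and with the other signal. Each player commits to a threat, that is, an action to be played if there is no agreement. The proposer is then revealed and makes a take-it-or-leave-it offer. The choice of threats is a constant-sum game, so the players' expected payoffs are well defined.

Our main result, Theorem~\ref{main}, is that \emph{every cooperative value arises in this way}, from an information structure that does not depend on the game. Two information structures give the same cooperative value iff they give the same distribution of the proposer and the belief hierarchies. So cooperative values are in one-to-one correspondence with the consistent priors on the universal type space of Mertens and Zamir (1985) over two states. The axioms mention no proposer, signals, or beliefs. Nevertheless, an arbitrator who accepts them behaves as if each player had beliefs about who will have the last word, beliefs about the other's beliefs, and so on, and all of these can be recovered from her decisions.

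This explains the similarity between the coco value and the M-PCE value. They come from the same procedure with a fair coin. For the coco value, threats are chosen before the coin is seen; for the M-PCE value, they are chosen after. The game $G_0$ turns out to measure how much is known about the coin. Every cooperative value that treats the players alike gives player 1 between 2 and 3 in $G_0$. The only one that gives her 3 is the coco value, and the only one that gives her 2 is the M-PCE value.

The same family of procedures describes two larger classes of rules. If additivity is dropped, the rules are the monotone, shift-preserving aggregates of cooperative values. If side payments are dropped, and the axioms are adapted accordingly, the undominated rules are again indexed by information structures.

We state the axioms and the main theorem in Section~\ref{sec:values}, and prove the theorem in Sections~\ref{sec:arrays} and~\ref{sec:construct}. The central step, Theorem~\ref{riesz}, characterizes the functions on zero-sum games with finitely many states that are the value under some information structure. Section~\ref{sec:compare} locates the two known rules in the family. Section~\ref{sec:nonadd} drops additivity, and Section~\ref{sec:ntu} drops side payments. Earlier work is discussed in Section~\ref{sec:related}.

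\section{Cooperative Values}\label{sec:values}

\subsection{The axioms}

A \emph{game} $G=(A,B)$ is a pair of real matrices with the same finite, nonempty sets of rows and columns. Player 1 chooses a row $a$, player 2 chooses a column $b$, and they get $A(a,b)$ and $B(a,b)$. All matrices are extended bilinearly to mixed strategies, and inequalities between vectors or matrices are entrywise. Let $\MSW(G)$ be the largest entry of $A+B$. Let $\val(Z)$ be the value of the zero-sum game $Z$ to the row player, so that the minimax values in $G$ are $\mm_1(G)=\val(A)$ and $\mm_2(G)=-\val(-B)$. In the \emph{sum} $G\oplus H$, each player chooses an action in $G$ and an action in $H$, and the payoffs are added.

A \emph{rule} $f$ assigns a pair $f(G)=(f_1(G),f_2(G))\in\R^2$ to each game.

\begin{defn}
A rule $f$ is a \emph{cooperative value} if it satisfies the following axioms.
\begin{enumerate}
\item \textbf{Maximum social welfare.} $f_1(G)+f_2(G)=\MSW(G)$.
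\item \textbf{Shift invariance.} $f(A+c_1,B+c_2)=f(A,B)+(c_1,c_2)$ for all constants $c_1,c_2$.
\item \textbf{Monotonicity in actions.} Deleting an action of player $i$ does not increase $f_i$.
\item \textbf{Invariance to replicated strategies.} If one of a player's mixed strategies is added as a new action, then $f$ is unchanged.
\item \textbf{Monotonicity in payoffs.} Raising some of player $i$'s payoffs, with the other player's payoffs fixed, does not decrease $f_i$.
\item \textbf{Additivity.} $f(G\oplus H)=f(G)+f(H)$.
\end{enumerate}
\end{defn}

Axioms 1--4 are due to Kalai and Kalai, and are the ones that Rong and Halpern verified for the M-PCE value. Player 1's payoffs under the two rules are
\begin{equation}\label{two}
\begin{aligned}
\coco_1(G)&=\tfrac12\big(\MSW(G)+\val(A-B)\big),\\
\mpce_1(G)&=\tfrac12\big(\MSW(G)+\mm_1(G)-\mm_2(G)\big),
\end{aligned}
\end{equation}
and player 2 gets the rest of $\MSW(G)$ (Rong and Halpern 2014, Section 6.4). We need nothing about the two rules beyond these formulas.

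\subsection{Threats under private information}

Fix a finite set $\Omega$ of states. An \emph{array} $X=(X^\omega)_{\omega\in\Omega}$ is a family of real matrices with a common row set $I(X)$ and column set $J(X)$. The sum $X\oplus Y$ is defined as for games, and $X+c$ is the result of adding $c$ to every entry of every $X^\omega$.

\begin{defn}
An \emph{information structure} is a probability distribution $P$ on $\Omega\times T_1\times T_2$, where $T_1$ and $T_2$ are measurable spaces of signals. Given an array $X$, consider the zero-sum game in which $(\omega,t_1,t_2)$ is drawn from $P$, each player $i$ sees only $t_i$, player 1 chooses a row $a$, player 2 chooses a column $b$, and player 1 gets $X^\omega(a,b)$. Let $v_P(X)$ be its value.
\end{defn}

A strategy here is a measurable map from signals to mixed actions. Each player's strategies form a weakly compact convex subset of an $L^2$ space, and the payoff is bilinear and weakly continuous in each strategy separately. So the value and optimal strategies exist by Sion's (1958) minimax theorem. By playing optimally in each component, either player can guarantee $v_P(X)+v_P(Y)$ in $X\oplus Y$. Hence
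\begin{equation}\label{addv}
v_P(X\oplus Y)=v_P(X)+v_P(Y).
\end{equation}

Unless we say otherwise, $\Omega=\{1,2\}$ and $\omega$ is the proposer. Suppose that the threats are $a$ and $b$. The proposer holds the other player to his or her payoff from $(a,b)$, and keeps the rest of $\MSW(G)$. So player 1's payoff is given by the array
\[
X_G=(X_G^1,X_G^2)=(\MSW(G)-B,\;A).
\]

\begin{defn}
The rule \emph{generated by} $P$ is $f^P(G)=\big(v_P(X_G),\;\MSW(G)-v_P(X_G)\big)$.
\end{defn}

To say when two information structures generate the same rule, we record beliefs by their moments. Fix once and for all a list $(i_1,g_1),(i_2,g_2),\ldots$, where $i_k$ is a player and $g_k(\omega,r_1,\ldots,r_{k-1})$ is the indicator of a state times a monomial in $r_1,\ldots,r_{k-1}$. Choose the list so that every combination of a player, a state, and a monomial (including the monomial 1) occurs. Given $P$, define random variables in $[0,1]$ by
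\[
z_k=\E\big[g_k(\omega,z_1,\ldots,z_{k-1})\mid t_{i_k}\big].
\]
We say that player $i_k$ \emph{owns} coordinate $k$. The \emph{belief law} of $P$ is the distribution of $(\omega,z_1,z_2,\ldots)$. A distribution on a cube is determined by its moments, so the coordinates that a player owns encode exactly her belief about $\omega$, her belief about $\omega$ and the other player's belief, and so on. The belief law is thus the usual distribution of states and belief hierarchies, in convenient coordinates.

\begin{thm}\label{main}
A rule $f$ is a cooperative value iff $f=f^P$ for some information structure $P$ on two states. Moreover, $f^P=f^Q$ iff $P$ and $Q$ have the same belief law.
\end{thm}

We begin with the easy direction.

\begin{lem}\label{sound}
Every $f^P$ is a cooperative value.
\end{lem}
\begin{proof}
Axiom 1 holds by definition. Player 2 gets $B$ when $\omega=1$ and $\MSW(G)-A$ when $\omega=2$, so by symmetry it suffices to check the other axioms for $f_1^P$. Shifting $G$ by $(c_1,c_2)$ adds $c_1$ to $X_G$. Deleting a row restricts player 1 and does not raise $\MSW(G)$. A replicated strategy of either player changes neither $\MSW(G)$ nor the mixtures available. Raising entries of $A$ lowers no entry of $X_G$. Finally, $X_{G\oplus H}=X_G\oplus X_H$, so Axiom 6 follows from (\ref{addv}).
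\end{proof}

\subsection{Examples}

\begin{exmp}\label{public}
\emph{Public signals.} Suppose that both players see the same signal, and let $p$ be the resulting probability that player 1 proposes. Then
\[
f_1^P(G)=\E\big[\,p\cdot\MSW(G)+\val((1-p)A-pB)\,\big].
\]
By (\ref{two}), taking $p=\frac12$ gives the coco value, and taking $p$ to be 0 or 1 with equal probability gives the M-PCE value. Intermediate information need not give intermediate payoffs. In the game
\[
\begin{array}{cc}
(3,2)&(1,0)\\
(-3,0)&(-5,-2)
\end{array}
\]
both rules give $(3,2)$. But if $p$ is $\frac14$ or $\frac34$ with equal probability, then the expression in brackets is 2 or 3, respectively, so $f^P$ gives $(\frac52,\frac52)$.
\end{exmp}

By the second part of Theorem~\ref{main}, public signals do not suffice: a structure in which the players' beliefs differ with positive probability generates a rule that no public signal does. Nor do finite signal spaces, as we see by taking $p$ uniform on $[0,1]$.

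\begin{exmp}
\emph{Axiom 5 is needed.} Let $f_1(G)=\coco_1(G)+\val(A)+\val(-A)$, and give player 2 the rest of $\MSW(G)$. This rule satisfies Axioms 1--4 and 6. In a game with one column and $B=0$, it gives player 1 a payoff of 0 if her entries are $0,0$, and a payoff of 1 if they are $0,-1$. So it violates Axiom 5.
\end{exmp}

\section{From Rules to Zero-Sum Games}\label{sec:arrays}

In this section we show that a rule satisfying Axioms 1--5 must treat $X_G$ as a zero-sum game. The obstacle is that a new action for player 2 can help player 1, by raising the total to be divided. We separate the total from the threats by using a finite version of Rong and Halpern's deal actions.

For a finite set $D\subset\R^2$, let $G[D]$ be the game in which each player chooses an action of $G$ and may, in addition, name one element of $D$. If both name the same element, then that element is the payoff. Otherwise the actions of $G$ are played. Thus $G[\emptyset]=G$.

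\begin{lem}\label{deal}
If $f$ satisfies Axioms 3 and 4, and $D\subseteq D'$, then $f(G[D])\le f(G[D'])$.
\end{lem}
\begin{proof}
Pass from $G[D]$ to $G[D']$ by adding the new columns first. Player 1 cannot yet name the new deals, so these columns are copies of old ones, and $f$ does not change. Adding the new rows then does not decrease $f_1$. For $f_2$, add the rows first.
\end{proof}

\begin{defn}
An array $X$ \emph{simulates} an array $Y$, written $X\succeq Y$, if there are maps $\varphi:I(Y)\to\Delta(I(X))$ and $\psi:J(X)\to\Delta(J(Y))$ such that
\[
X^\omega(\varphi(a),b)\ge Y^\omega(a,\psi(b))\quad\text{for all }\omega\in\Omega,\ a\in I(Y),\ b\in J(X).
\]
Here $\Delta(S)$ is the set of distributions on $S$. We write $X\sim Y$ if $X\succeq Y$ and $Y\succeq X$.
\end{defn}

Simulation is preserved by adding a constant to both sides, and by sums (take products of the maps). If $X\succeq Y$, then $v_P(X)\ge v_P(Y)$ for every $P$. Indeed, suppose that player 1 follows an optimal strategy for $Y$ and then applies $\varphi$. Against any strategy $\tau$, she does at least as well as she would in $Y$ against $\tau$ followed by $\psi$.

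Deals do not affect the threats. If $G=(A,B)$ and $G[D]=(A',B')$, then for every constant $c$,
\begin{equation}\label{dealsim}
(c-B',A')\sim(c-B,A).
\end{equation}
In each direction, one of the two maps names no deal, and the other forgets any deal that was named.

Call a two-state array \emph{admissible} if $X^1\ge X^2$. Every $X_G$ is admissible. Conversely, for admissible $X$, the game $K=(X^2,-X^1)$ has $\MSW(K)\le0$. Let $G_X=K[\{(0,0)\}]$. Then $\MSW(G_X)=0$, and (\ref{dealsim}) gives
\begin{equation}\label{onto}
X_{G_X}\sim X.
\end{equation}

\begin{lem}\label{reduce}
Suppose that $f$ satisfies Axioms 1--5, and let $V(X)=f_1(G_X)$. Then for all games $G$, admissible arrays $X$ and $Y$, and constants $c$:
\begin{itemize}
\item[(a)] $V(X_G)=f_1(G)$;
\item[(b)] if $X\succeq Y$, then $V(X)\ge V(Y)$;
\item[(c)] $V(X+c)=V(X)+c$;
\item[(d)] if $f$ also satisfies Axiom 6, then $V(X\oplus Y)=V(X)+V(Y)$.
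\end{itemize}
\end{lem}
\begin{proof}
(a) For $X=X_G$ we have $K=(A,B-\MSW(G))$, so $f_1(K)=f_1(G)$ and $\MSW(K)=0$. By Lemma~\ref{deal}, $f(K)\le f(G_X)$. The coordinates of both vectors sum to 0, so the vectors are equal.

(b) Let $\varphi$ and $\psi$ witness $X\succeq Y$. Define admissible arrays on $I(Y)\times J(X)$ by $\hat X(a,b)=X(\varphi(a),b)$ and $\hat Y(a,b)=Y(a,\psi(b))$. Then $\hat X\ge\hat Y$, and $Z=(\hat X^1,\hat Y^2)$ is also admissible. We show that
\[
V(X)\ge V(\hat X)\ge V(Z)\ge V(\hat Y)\ge V(Y).
\]
All five of the corresponding games have maximum social welfare 0, so $f_2=-f_1$ in each.

Every row of $G_{\hat X}$ is a mixture of rows of $G_X$. Add these rows to $G_X$ and delete the original ones; Axioms 4 and 3 give the first inequality. The same argument for columns gives $f_2(G_{\hat Y})\le f_2(G_Y)$, which is the last inequality. Passing from $G_{\hat X}$ to $G_Z$ only lowers payoffs of player 1, and passing from $G_Z$ to $G_{\hat Y}$ only raises payoffs of player 2. So Axiom 5 gives the two middle inequalities.

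(c) and (d) By (\ref{onto}), $X+c\sim X_H$, where $H$ is $G_X$ shifted by $(c,0)$, and $X\oplus Y\sim X_{G_X\oplus G_Y}$. Now apply (a) and (b), together with Axiom 2 or Axiom 6.
\end{proof}

\section{Constructing the Information Structure}\label{sec:construct}

We now show that properties (b)--(d) force $V$ to be the value under an information structure. The result holds for any finite $\Omega$. Given $C\subseteq\R^\Omega$, a \emph{$C$-array} is an array all of whose entries $(X^\omega(a,b))_{\omega\in\Omega}$ lie in $C$.

\begin{thm}\label{riesz}
Let $\Omega$ be finite, and let $C\subseteq\R^\Omega$ be a convex cone containing all constant vectors. A real function $V$ on $C$-arrays agrees with $v_P$ for some information structure $P$ iff
\begin{itemize}
\item[(i)] $X\succeq Y$ implies $V(X)\ge V(Y)$;
\item[(ii)] $V(X+c)=V(X)+c$; and
\item[(iii)] $V(X\oplus Y)=V(X)+V(Y)$.
\end{itemize}
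The signal spaces can be taken to be compact metric spaces.
\end{thm}

The idea is to let a signal recommend an action in every array of a dense list at once. We look for a prior under which either player, by obeying, guarantees the amount that $V$ prescribes. If there is none, duality combines the profitable deviations into two new arrays on which $V$ is inconsistent.

\begin{proof}
We have seen that $v_P$ satisfies (i)--(iii). Suppose that $V$ does.

\emph{Step 1: continuity and homogeneity.} By (i) and (ii), $V$ is unaffected by renaming actions, and is 1-Lipschitz in the maximum norm on arrays of a fixed size. For $s,s'>0$ we have $sX\oplus s'X\sim(s+s')X$. In each direction, one map sends an action $a$ to $(a,a)$, and the other sends a pair of actions to their mixture with weights proportional to $s$ and $s'$. So $s\mapsto V(sX)$ is additive and continuous, and therefore
\begin{equation}\label{homog}
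V(sX)=sV(X)\quad\text{for all }s\ge0.
\end{equation}

\emph{Step 2: the signals.} Choose a list $X_1,X_2,\ldots$ of $C$-arrays that includes a dense subset of the $C$-arrays of each size. Let $Z_k=X_k-V(X_k)$, so that $V(Z_k)=0$. Let
\[
T_1=\prod_{k\ge1}I(X_k),\qquad T_2=\prod_{k\ge1}J(X_k).
\]
These are compact metric spaces. Write $t_i^k$ for the $k$th coordinate of $t_i$, and call a map on $T_i$ \emph{finitary} if it depends on only finitely many coordinates. We seek a Borel distribution $P$ on $\Omega\times T_1\times T_2$ such that
\begin{equation}\label{obey}
\E_P\,Z_k^\omega\big(t_1^k,\tau(t_2)\big)\ge0
\qquad\text{and}\qquad
\E_P\,Z_k^\omega\big(\sigma(t_1),t_2^k\big)\le0
\end{equation}
for all $k$ and all finitary $\sigma:T_1\to\Delta(I(X_k))$ and $\tau:T_2\to\Delta(J(X_k))$. The integrands are continuous, so each constraint defines a closed subset of the weakly compact set of distributions. It thus suffices to satisfy any finite set of constraints.

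\emph{Step 3: finitely many constraints.} A finite set of constraints involves only the first $N$ coordinates, for some $N$. Let $T_1^N$ and $T_2^N$ be the corresponding finite products. Suppose that no distribution on $\Omega\times T_1^N\times T_2^N$ satisfies the constraints. Write each one in the form $\E_P\,h\ge0$. By the finite minimax theorem, there are $\eta>0$ and a convex combination of the functions $h$ that is at most $-\eta$ at every point. Terms of the same kind with the same $k$ can be merged by averaging their strategies. We obtain weights $\alpha_k,\beta_k\ge0$ and strategies $\tau_k,\sigma_k$ such that the functions
\[
L^\omega(t_1,t_2)=\sum_{k\le N}\alpha_kZ_k^\omega\big(t_1^k,\tau_k(t_2)\big),\qquad
R^\omega(t_1,t_2)=\sum_{k\le N}\beta_kZ_k^\omega\big(\sigma_k(t_1),t_2^k\big)
\]
satisfy $R\ge L+\eta$ everywhere.

Now regard $L$ and $R$ as arrays with row set $T_1^N$ and column set $T_2^N$. They are $C$-arrays, by our assumptions on $C$. We have $L\succeq\bigoplus_{k\le N}\alpha_kZ_k$: take $\varphi$ to be the identity and $\psi(t_2)$ to be the product of the distributions $\tau_k(t_2)$. Likewise $\bigoplus_{k\le N}\beta_kZ_k\succeq R$: take $\varphi(t_1)$ to be the product of the $\sigma_k(t_1)$ and $\psi$ to be the identity. By (iii) and (\ref{homog}), $V$ is 0 on both sums. So (i) and (ii) give
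\[
0\ge V(R)\ge V(L)+\eta\ge\eta,
\]
a contradiction. Hence some $P$ satisfies all of (\ref{obey}).

\emph{Step 4: all strategies and all arrays.} A measurable strategy is the $L^1$ limit of its conditional expectations given the first $N$ coordinates of the signal, and these are finitary strategies. So (\ref{obey}) holds for all strategies. Each player therefore guarantees 0 in $Z_k$ by playing the $k$th coordinate of her signal, and $v_P(X_k)=V(X_k)$ for all $k$. Both $v_P$ and $V$ are 1-Lipschitz, so they agree on all $C$-arrays.
\end{proof}

For uniqueness we use the following lemma. It is essentially known (see Section~\ref{sec:related}); Appendix~\ref{app:unique} gives a direct proof.

\begin{lem}\label{unique}
We have $v_P(X)=v_Q(X)$ for all arrays $X$ iff $P$ and $Q$ have the same belief law.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}]
Every $f^P$ is a cooperative value, by Lemma~\ref{sound}. Conversely, let $f$ be a cooperative value. By Lemma~\ref{reduce}, Theorem~\ref{riesz} applies to $V$ with $C=\{x\in\R^2:x^1\ge x^2\}$. So there is a $P$ such that $f_1(G)=V(X_G)=v_P(X_G)$ for all $G$. By Axiom 1, $f=f^P$.

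If $P$ and $Q$ have the same belief law, then $f^P=f^Q$ by Lemma~\ref{unique}. Suppose that $f^P=f^Q$. By (\ref{onto}), $v_P$ and $v_Q$ agree on admissible arrays. The $1\times1$ array $(1,0)$ shows that $P$ and $Q$ give the same probability $\theta$ to $\omega=1$. Any array $X$ becomes admissible if a large constant $c$ is added to $X^1$, and this adds $\theta c$ to both values. So $v_P$ and $v_Q$ agree on all arrays, and Lemma~\ref{unique} applies.
\end{proof}

One consequence is that every cooperative value is individually rational, although no axiom requires this. Both matrices of $X_G$ are at least $A$, so $f_1^P(G)\ge\mm_1(G)$, and similarly for player 2.

\section{Locating the M-PCE Value and the Coco Value}\label{sec:compare}

Let $\bar G=(B^T,A^T)$ be $G$ with the players interchanged. A rule is \emph{anonymous} if $f_1(\bar G)=f_2(G)$ for all $G$. Let $\bar P$ be $P$ with the players interchanged, that is, the distribution of $(3-\omega,t_2,t_1)$. Then $f_1^{\bar P}(G)=f_2^P(\bar G)$. By Theorem~\ref{main}, $f^P$ is anonymous iff $P$ and $\bar P$ have the same belief law.

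For anonymous cooperative values, the dominance axiom of Kalai and Kalai and that of Rong and Halpern can each be replaced by one decision about the game in Table~\ref{tab}.

\begin{thm}\label{ends}
If $f$ is an anonymous cooperative value, then $2\le f_1(G_0)\le3$. Moreover, $f_1(G_0)=3$ iff $f$ is the coco value, and $f_1(G_0)=2$ iff $f$ is the M-PCE value.
\end{thm}
\begin{proof}
Write $f=f^P$ and $p=P(\omega=1\mid t_2)$. By anonymity, $\E p=\frac12$, and $P(\omega=2\mid t_1)$ has the same distribution as $p$. In $X_{G_0}$, Left gives player 1 a payoff of 3 in both states, and Right gives her 5 if $\omega=1$ and 1 if $\omega=2$. Hence
\[
f_1(G_0)=\E\min(3,\,1+4p)=3-2\,\E\big|p-\tfrac12\big|\in[2,3].
\]
If this equals 3, then each player's signal is independent of $\omega$. A player who ignores her signal then faces the average of the two matrices of $X_G$, whatever her opponent does. So each player can guarantee the value of that average, which is $\coco_1(G)$. If it equals 2, then $p\in\{0,1\}$ almost surely, so both players know $\omega$. Then $f_1(G)=\frac12\val(X_G^1)+\frac12\val(X_G^2)=\mpce_1(G)$. The converse implications follow from (\ref{two}).
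\end{proof}

\section{Rules That Need Not Be Additive}\label{sec:nonadd}

Suppose that we accept only Axioms 1--5. How much more must player 1 get in a game $G$ than in a game $H$? Define
\[
c(G,H)=\max_{\varphi,\psi}\ \min_{\omega,a,b}\ \big[X_G^\omega(\varphi(a),b)-X_H^\omega(a,\psi(b))\big],
\]
where $a$ is a row of $H$, $b$ is a column of $G$, and $\varphi$ and $\psi$ range over maps as in the definition of $X_G\succeq X_H$. This is a linear program of polynomial size.

\begin{thm}\label{compare}
Every rule satisfying Axioms 1--5 has $f_1(G)-f_1(H)\ge c(G,H)$. For each pair $G,H$, equality holds for some $f^P$ with finite signal spaces.
\end{thm}
\begin{proof}
By definition, $X_G\succeq X_H+c(G,H)$, so the inequality follows from Lemma~\ref{reduce}. The expression in brackets is affine in the pair $(\varphi,\psi)$. By the minimax theorem, there is a distribution $P$ of $(\omega,a,b)$ such that
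\[
c(G,H)=\max_\varphi\E_P\,X_G^\omega(\varphi(a),b)-\min_\psi\E_P\,X_H^\omega(a,\psi(b)).
\]
View $P$ as an information structure with $t_1=a$ and $t_2=b$. The maximum is player 1's best-response payoff in $X_G$ when player 2 plays his signal, so it is at least $v_P(X_G)$. Similarly, the minimum is at most $v_P(X_H)$. Thus $f_1^P(G)-f_1^P(H)\le c(G,H)$.
\end{proof}

So assuming additivity does not improve the best bound on the difference between two games. This yields a classification. Let $\mathcal F$ be the set of cooperative values. Each game $G$ defines a bounded function $x_G$ on $\mathcal F$ by $x_G(h)=h_1(G)$. An \emph{aggregator} is a real function $W$ on the bounded functions $x:\mathcal F\to\R$ that is nondecreasing and satisfies $W(x+c)=W(x)+c$ for constants $c$.

\begin{cor}\label{aggregate}
A rule $f$ satisfies Axioms 1--5 iff there is an aggregator $W$ such that $f(G)=(W(x_G),\,\MSW(G)-W(x_G))$ for all $G$.
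\end{cor}
\begin{proof}
Suppose that $f$ has this form. Then $f_2(G)=-W(-y_G)$, where $y_G(h)=h_2(G)$. So each $f_i(G)$ is an aggregator applied to the numbers $h_i(G)$, and $f$ inherits Axioms 2--5 from the members of $\mathcal F$. Axiom 1 is immediate.

Conversely, given $f$, let
\[
W(x)=\sup_H\big\{f_1(H)+\inf(x-x_H)\big\}.
\]
By Theorem~\ref{compare}, $\inf(x_G-x_H)=c(G,H)\le f_1(G)-f_1(H)$, with equality if $H=G$. So $W(x_G)=f_1(G)$. Clearly $W$ is nondecreasing and commutes with adding constants. It is finite, since every bounded $x$ lies between two shifts of any given $x_G$.
\end{proof}

We can also compute exactly how much freedom the axioms leave an impartial arbitrator.

\begin{cor}
As $f$ ranges over the anonymous cooperative values, $f_1(G)$ ranges over the interval
\[
\Big[\tfrac12\big(\MSW(G)+c(G,\bar G)\big),\ \tfrac12\big(\MSW(G)-c(\bar G,G)\big)\Big].
\]
If $G$ has rational payoffs, the endpoints can be computed in polynomial time.
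\end{cor}
\begin{proof}
The axioms are preserved by convex combinations, so the range is an interval, and the anonymous cooperative values are exactly the rules $\frac12(f^P+f^{\bar P})$. Such a rule gives player 1 the payoff $\frac12(\MSW(G)+f_1^P(G)-f_1^P(\bar G))$. Apply Theorem~\ref{compare} to $(G,\bar G)$ and to $(\bar G,G)$.
\end{proof}

\section{Games without Side Payments}\label{sec:ntu}

Now suppose that the players can agree on a lottery over action profiles and can discard utility, but cannot transfer it. The feasible set $S(G)$ consists of the vectors that lie weakly below some convex combination of the payoff pairs of $G$. Settling two games together may now create gains from trade, so we replace Axioms 1 and 6 by the following.
\begin{itemize}
\item[$1'$.] \textbf{Weak efficiency.} $f(G)\in S(G)$, and no point of $S(G)$ is strictly larger in both coordinates.
\item[$6'$.] \textbf{Superadditivity.} $f(G\oplus H)\ge f(G)+f(H)$.
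\end{itemize}
Call a rule satisfying Axioms $1'$, 2--5, and $6'$ an \emph{arbitration rule}. It is \emph{undominated} if no other arbitration rule gives both players at least as much in every game.

Given $P$, let $\theta=P(\omega=1)$. The \emph{threat line} of $G$ is
\[
\ell_P(G)=\big\{y\in\R^2:(1-\theta)y_1-\theta y_2=v_P(-B,A)\big\}.
\]
Its direction is $(\theta,1-\theta)$. Since $f_1^P(G)=\theta\cdot\MSW(G)+v_P(-B,A)$, the vector $f^P(G)$ is the point of this line whose coordinates sum to $\MSW(G)$. Let $g^P(G)$ be the largest point of $\ell_P(G)\cap S(G)$. (The intersection is clearly nonempty if $0<\theta<1$. If $\theta=0$, the line is $y_1=\mm_1(G)$, which also meets $S(G)$; the case $\theta=1$ is similar.)

\begin{thm}\label{ntu}
Every $g^P$ is an arbitration rule. For every arbitration rule $f$, there is a $P$, with a uniquely determined belief law, such that $f(G)\le g^P(G)$ for all $G$. Equality holds in every game in which $f$ gives neither player her largest payoff. Consequently, the undominated arbitration rules are exactly the rules $g^P$.
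\end{thm}

The proof is in Appendix~\ref{app:ntu}. The axioms assume no common unit of utility. They imply a fixed ratio $\theta:(1-\theta)$ in which gains are shared, as well as the beliefs under which threats are evaluated.

\begin{exmp}
\emph{Public signals, continued.} With a fair coin and no information, $g^P$ picks the best feasible point with $y_1-y_2=\val(A-B)$, which is one of Raiffa's (1953) arbitration schemes. With a fair coin and full information, it picks the best feasible point at which the players gain equally over their minimax values.
\end{exmp}

\begin{exmp}
\emph{The exception in Theorem~\ref{ntu} is needed.} Suppose that $\theta>0$. If $A$ is constant, then $g^P_1(G)$ equals that constant. Subtracting 1 from player 2's payoff in exactly these games gives a dominated rule that still satisfies Axioms $1'$, 2--5, and $6'$.
\end{exmp}

\section{Related Work}\label{sec:related}

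Bargaining with committed threats goes back to Nash (1953) and Raiffa (1953). With side payments, their solutions agree with that of Selten (1960) and with the coco value, which Kalai and Kalai (2013) axiomatized for Bayesian games. Kohlberg and Neyman (2021) axiomatized its $n$-player extension, using additivity and an axiom of balanced threats. Values based on what players or coalitions can guarantee were axiomatized by Carpente et al.\ (2005), and Rong and Halpern (2014) characterized the M-PCE value by minimax dominance. These results isolate particular rules. Theorem~\ref{main} describes the whole family that satisfies Axioms 1--6. Unlike several of them, it is limited to two players and complete information.

The value of an ordinary zero-sum game has been derived from axioms, for example by Hart, Modica, and Schmeidler (1994). For a single decision maker, Dekel, Lipman, and Rustichini (2001) and Dillenberger et al.\ (2014) recover subjective states or signals from preferences over menus. Theorem~\ref{riesz} can be viewed as a 2-player counterpart, in which a distribution of belief hierarchies takes the place of a distribution of posteriors. De Meyer, Lehrer, and Rosenberg (2010) study the opposite problem: they fix the game and characterize its value as a function of the information. We do not know of an earlier characterization in which the information is fixed and the game varies. Using recommendations as signals, and obtaining a prior by minimax and compactness, follows Hart and Schmeidler's (1989) proof that correlated equilibria exist.

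Our simulation relation is the analogue for payoff arrays of P\k{e}ski's (2008) order on information structures. The proof of Theorem~\ref{compare} uses the duality of that paper and of Gensbittel, P\k{e}ski, and Renault (2019), with the roles of payoffs and information exchanged. That the value of a zero-sum game depends only on the distribution of states and hierarchies is shown by Mertens, Sorin, and Zamir (2015, Chapter III). That the values determine this distribution is due to Gossner and Mertens (2001). Our proof of Lemma~\ref{unique} uses nested quadratic scoring rules, as Dekel, Fudenberg, and Morris (2006) do in games that are not zero-sum.

For bargaining problems with a fixed disagreement point, Kalai (1977) derived proportional division from monotonicity, and Myerson (1981) studied a condition close to Axiom $6'$. Step 3 of Appendix~\ref{app:ntu} adapts Kalai's argument. In our setting, monotonicity in the feasible set follows from the axioms on actions, by Lemma~\ref{deal}, and no disagreement point is given.

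\appendix

\section{Proof of Lemma~\ref{unique}}\label{app:unique}

\emph{The belief law determines the values.} Let $t_i'$ be the sequence of those $z_k$ that player $i$ owns, and let $P'$ be the distribution of $(\omega,t_1',t_2')$. Then $P'$ depends only on the belief law. For bounded measurable $g$, the conditional expectation $\E[g(\omega,z_1,z_2,\ldots)\mid t_i]$ is almost surely a function of $t_i'$. This holds by construction if $g$ is the indicator of a state times a monomial, and follows in general by the monotone class theorem.

Let $\sigma$ be optimal for player 1 in $X$ under $P'$, and let her use it under $P$. For each column $b$, the quantity $\E[X^\omega(\sigma(t_1'),b)\mid t_2]$ is a function of $t_2'$. So any strategy $\tau(t_2)$ gives the same payoff against $\sigma$ as the strategy $\E[\tau(t_2)\mid t_2']$, and $\sigma$ guarantees $v_{P'}(X)$. The same argument applies to player 2. Hence $v_P=v_{P'}$.

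\medskip
\emph{The values determine the belief law.} Fix $k$, and write $z=(z_1,\ldots,z_k)$. Consider zero-sum games in which each player reports a number in $[0,1]$ for each of the first $k$ coordinates that she owns. A \emph{deviation by $i$} is a random report vector $r$ in which the other player's coordinates agree with $z$, and $i$'s coordinates depend only on $t_i$ and private randomization. Let $s_1=1$ and $s_2=-1$.

We claim that for every $k\ge0$ and $\delta>0$ there is a function $\Gamma(\omega,r)$, polynomial in $r\in[0,1]^k$, such that for every information structure, every player $i$, and every deviation $r$ by $i$,
\begin{equation}\label{truth}
s_i\,\E\big[\Gamma(\omega,z)-\Gamma(\omega,r)\big]\ \ge\ \E\|r-z\|_1-\delta.
\end{equation}

We use induction on $k$. For $k=0$, take $\Gamma=0$. For $k>0$, write $r_{<k}=(r_1,\ldots,r_{k-1})$, and let
\[
\pi(\omega,r)=\frac{1}{2\delta}\big(r_k-g_k(\omega,r_{<k})\big)^2.
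\]
Let $\kappa$ be a Lipschitz constant in $r$, for the norm $\|\cdot\|_1$, for $\pi$ on the cube. Let $\Gamma'$ satisfy the claim for $k-1$ with error $\delta/(2\kappa+2)$, and set
\[
\Gamma(\omega,r)=(\kappa+1)\,\Gamma'(\omega,r_{<k})-s_{i_k}\,\pi(\omega,r).
\]
Given a deviation by $i$, let $\rho=\E\|r_{<k}-z_{<k}\|_1$. The first term of $\Gamma$ contributes at least $(\kappa+1)\rho-\delta/2$ to the left side of (\ref{truth}). In the second term, replacing $r_{<k}$ by $z_{<k}$ changes the expectation by at most $\kappa\rho$. After this replacement, the term contributes exactly $\E(r_k-z_k)^2/(2\delta)$. Indeed, if $i\ne i_k$, then $r_k=z_k$ and the contribution is 0. If $i=i_k$, then the cross term vanishes, because $z_k=\E[g_k(\omega,z_{<k})\mid t_i]$. Since $x^2/(2\delta)\ge|x|-\delta/2$, the total is at least $\rho+\E|r_k-z_k|-\delta$. This proves the claim.

Now let $q(\omega,r)$ be 1-Lipschitz in $r$. By (\ref{truth}), in the game with payoff $\Gamma+q$ either player guarantees $\E(\Gamma+q)(\omega,z)$ to within $\delta$ by reporting truthfully. The same holds with 0 in place of $q$. Restrict the reports to a finite grid, so fine that rounding any set of coordinates changes $\Gamma+q$ and $\Gamma$ by at most $\delta$. Let $X$ and $Y$ be the resulting arrays. They do not depend on $P$, and rounded truthful reports give the same guarantees to within $2\delta$. So for every $P$,
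\[
\big|\,v_P(X)-v_P(Y)-\E_P\,q(\omega,z)\,\big|\le4\delta.
\]
If $v_P=v_Q$, then letting $\delta\to0$ gives $\E_P\,q(\omega,z)=\E_Q\,q(\omega,z)$. Since $k$ and $q$ are arbitrary, the belief laws are equal. \qed

\section{Proof of Theorem~\ref{ntu}}\label{app:ntu}

We first check that $g^P$ is an arbitration rule. A point that is strictly dominated in $S(G)$ can be moved up along the threat line, so Axiom $1'$ holds. Axioms 2 and 4 are immediate. By (\ref{addv}), $g^P(G)+g^P(H)$ lies in $\ell_P(G\oplus H)\cap S(G\oplus H)$, which gives Axiom $6'$.

For Axioms 3 and 5, suppose that we add a row or raise entries of $A$. The feasible set does not shrink, and $v_P(-B,A)$ increases by some $\gamma\ge0$. If $\theta=0$, then $g_1^P$ increases by $\gamma$. If $\theta>0$, then $g^P(G)-(0,\gamma/\theta)$ is feasible and lies on the new threat line, so $g_1^P$ does not decrease. The argument for player 2 is symmetric.

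Now let $f$ be an arbitration rule.

\medskip
\emph{Step 1: deals can stand in for side payments.} Let $\lambda\in\R^2$ be strictly positive, let $M_\lambda(G)=\max\{\lambda\cdot y:y\in S(G)\}$, and let $c\ge M_\lambda(G)$. Let $D$ consist of the endpoints of the segment $\{y\ge f(G):\lambda\cdot y=c\}$, and define
\[
F_\lambda(G,c)=f(G[D]).
\]
By Lemma~\ref{deal} and feasibility, this point lies in the triangle $\{y\ge f(G):\lambda\cdot y\le c\}$. Every point of the triangle that is not on the segment is strictly dominated by a point of the segment, and the segment is feasible in $G[D]$. So $\lambda\cdot F_\lambda(G,c)=c$.

Let $D'$ be any finite subset of the half-plane $\lambda\cdot y\le c$. Then $f(G[D\cup D'])$ lies in that half-plane and is at least $f(G[D])$, so it equals $f(G[D])$. Using Lemma~\ref{deal} again,
\begin{equation}\label{upper}
f(G[D'])\le F_\lambda(G,c).
\end{equation}

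\emph{Step 2: applying Theorem~\ref{main}.} Let $F(G)=F_{(1,1)}(G,\MSW(G))$. Then $f\le F$, by (\ref{upper}). We show that $F$ is a cooperative value. Axiom 1 holds by Step 1. A shift of $G$ shifts $G[D]$, and a replicated strategy in $G$ adds only replicated strategies to $G[D]$. This gives Axioms 2 and 4.

Suppose that $G'$ is obtained from $G$ by deleting an action of player $i$ or lowering her payoffs. Let $D'$ be the set used to define $F(G')$. Since $\MSW(G')\le\MSW(G)$, the axioms for $f$ and (\ref{upper}) give
\[
F_i(G')=f_i(G'[D'])\le f_i(G[D'])\le F_i(G).
\]
So Axioms 3 and 5 hold.

For Axiom 6, let $D$ and $D'$ be the sets used to define $F(G)$ and $F(H)$, and let $K=G[D]\oplus H[D']$. Then $F(K)\ge f(K)\ge F(G)+F(H)$. The coordinates of the first and last vectors both sum to $\MSW(G)+\MSW(H)$, so these vectors are equal. By (\ref{dealsim}), $X_K\sim X_{G\oplus H}$. Parts (a) and (b) of Lemma~\ref{reduce}, which need only Axioms 1--5, now give $F(G\oplus H)=F(K)$.

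Thus $F=f^P$ for some $P$. For $c\ge\MSW(G)$, let $D$ be the set used to define $F_{(1,1)}(G,c)$. Then $f(G[D])\le f^P(G[D])$, and both vectors have coordinate sum $c$, so they are equal. By (\ref{dealsim}), $\ell_P(G[D])=\ell_P(G)$. So, as $c$ varies, the points $F_{(1,1)}(G,c)$ form a ray in $\ell_P(G)$.

If we change units by multiplying player $i$'s utilities by $\lambda_i$, then $f$ becomes another arbitration rule. Applying the argument above to that rule shows that, for every strictly positive $\lambda$, the points $F_\lambda(G,c)$ form a ray whose direction is nonnegative and nonzero.

\medskip
\emph{Step 3: all the rays lie on one line.} Suppose that $y=F_\lambda(G,c)$ and $y'=F_{\lambda'}(G,c')$ are incomparable. Their coordinatewise minimum $m$ satisfies $\lambda\cdot m<c$ and $\lambda'\cdot m<c'$. For small $\varepsilon>0$, so does $e=m+(\varepsilon,\varepsilon)$. By (\ref{upper}), $f(G[\{e\}])$ is at most $y$ and at most $y'$, hence at most $m$. But $e$ is feasible in $G[\{e\}]$, contradicting Axiom $1'$.

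So any two such points are comparable. Each ray contains a point with any sufficiently large coordinate sum, and comparable points with the same sum are equal. Hence all the rays lie on $\ell_P(G)$.

\medskip
\emph{Step 4: comparing $f$ with $g^P$.} For $\varepsilon>0$, the point $y=g^P(G)+\varepsilon(\theta,1-\theta)$ is not in $S(G)$. So $\lambda\cdot y>M_\lambda(G)$ for some $\lambda\ge0$, and by continuity we may take $\lambda$ strictly positive. Both $y$ and $F_\lambda(G,M_\lambda(G))$ lie on $\ell_P(G)$, so
\[
f(G)\le F_\lambda(G,M_\lambda(G))\le y.
\]
Letting $\varepsilon\to0$ gives $f(G)\le g^P(G)$.

Suppose that the inequality is strict in some coordinate, say the second. If $f_1(G)$ were less than the largest entry of $A$, then mixing $g^P(G)$ with a small weight on a payoff pair attaining that entry would give a feasible point that strictly dominates $f(G)$. So $f_1(G)$ is player 1's largest payoff.

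\medskip
\emph{Step 5: uniqueness.} Suppose that also $f\le g^Q$. Let $D$ be the set used to define $F(G)$. Then $f^P(G)=f(G[D])\le g^Q(G[D])$, and the last vector has coordinate sum at most $\MSW(G)$. So equality holds, and $f^P(G)$ lies on $\ell_Q(G[D])=\ell_Q(G)$. Hence $f^P=f^Q$, and the belief laws agree by Theorem~\ref{main}.

Finally, an undominated arbitration rule must equal the $g^P$ that lies above it. Conversely, suppose that $g^Q\le f$ for an arbitration rule $f$. Then $g^Q\le f\le g^P$ for some $P$. By uniqueness, applied to the rule $g^Q$, the structures $P$ and $Q$ have the same belief law. By Lemma~\ref{unique}, $g^P=g^Q$, so $f=g^Q$. \qed

\end{document}
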